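# A Plug-in Bandwidth Matrix for Local Linear Regression When the Leading Bias Can Vanish

Claude

*Autonomous unpublished manuscript*

**Abstract**

Plug-in bandwidths for multivariate local linear regression minimize an approximation to the mean integrated squared error (MISE). This approximation has no minimizing bandwidth matrix for partially linear, index, varying coefficient or harmonic functions. We construct a plug-in rule that covers these cases. We use a product kernel with freely rotating axes, bandwidths below a small cap, and error integrated over an interior region. The design density is positive and $C^2$. The regression function is nonlinear and $C^4$, and its Hessians span the same space on the region as on a neighborhood of it.

For each such function and an open dense set of designs, the risk of the rule is asymptotic to the least MISE below the cap, provided the cap shrinks slowly. The rule needs $O(\log n)$ local linear fits and no fit of higher degree. For the same designs and a small fixed cap, the least MISE is of order $n^{-4/(4+\rho)}$, where the rational number $\rho$ is determined by the span of the Hessians. If the function is linear in no direction, fixed axes attain this rate exactly when a strict complementarity condition holds. Otherwise the axes must turn with $n$, which can nearly halve the effective dimension.

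*Abbreviated Title.* Plug-in Bandwidth Matrix

*Keywords:* ASYMPTOTIC OPTIMALITY, BANDWIDTH MATRIX, CROSS TERMS, EFFECTIVE DIMENSION, ITERATED PLUG-IN, LAPLACIAN, STRICT COMPLEMENTARITY

## 1. INTRODUCTION

A multivariate smoother must be told how far to average and in which directions. Plug-in rules decide this by estimating an asymptotic formula for the risk. For local linear regression they were developed by Ruppert, Sheather and Wand (1995) in one dimension, and by Yang and Tschernig (1998, 1999) for scalar and diagonal bandwidths in several. For unconstrained matrices in density estimation, see Duong and Hazelton (2005) and Chacón and Duong (2010). This theory requires that the leading bias cannot be made to vanish.

Much is gained when it can. Terrell and Scott (1992) observed such cancellation at saddle points of a density. Hall, Li and Racine (2007) and Lafferty and Wasserman (2008) showed that bandwidth selection removes irrelevant regressors, and Conn and Li (2017) treated index models with a cross-validated Nadaraya–Watson estimator. These rates concern structures named in advance. General oracle inequalities for cross-validation need no such structure, but they do not identify the best risk, and each candidate matrix requires a new fit. We seek a risk formula and a plug-in rule that are valid whether or not the leading bias can vanish.

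Let $(X_t,Y_t)$, $t=1,\dots,n$, be independent copies of $(X,Y)$, where
$$Y=f(X)+g(X)\epsilon .\tag{1.1}$$
Here $X\in\mathbb R^d$ has density $p$, and $\epsilon$ is independent of $X$ with mean 0 and variance 1. A *bandwidth matrix* is $H=V\operatorname{diag}(h_1,\dots,h_d)$, with all $h_i>0$ and with orthonormal axes $V=(v_1,\dots,v_d)$. Put
$$\Sigma=HH^T,\qquad |H|=h_1\cdots h_d,\qquad \|H\|=\max_i h_i .$$
Every positive definite $\Sigma$ arises in this way.

Let $K$ be a symmetric density on $[-1,1]$, with variance $\sigma_K^2$ and kurtosis $\kappa>1$. Write $u_t=H^{-1}(X_t-x)$, $K_t=\prod_iK(u_{ti})$ and $z_t=(1,u_t^T)^T$. The local linear estimator is
$$\hat f_H(x)=e_0^T\hat G^{-1}\frac1{n|H|}\sum_tK_tz_tY_t,\qquad \hat G=\frac1{n|H|}\sum_tK_tz_tz_t^T,\tag{1.2}$$
where $e_0=(1,0,\dots,0)^T$. Its variance can be infinite (Seifert and Gasser, 1996), so we set it to zero when the least eigenvalue of $\hat G$ is below a small constant $\lambda_0$. For a bounded open region $D$ whose closure is interior to the support of $p$, let
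$$\mathrm{MISE}_n(H)=E\int_D(\hat f_H-f)^2p,\qquad B(g)=\int_Dg^2 .$$

The classical approximation to the MISE, derived by Ruppert and Wand (1994) for matrices of bounded condition number, is
$$\frac{\sigma_K^4}4\int_D\{\operatorname{Tr}(\Sigma\nabla^2f)\}^2p+\frac{\|K\|_2^{2d}B(g)}{n|H|}.\tag{1.3}$$
For scalar $H$, the first term is a multiple of the integrated squared Laplacian estimated by Yang and Tschernig (1998). Suppose now that
$$\operatorname{Tr}(S\nabla^2f)=0\ \text{ on }D\quad\text{for some positive semidefinite }S\ne0.\tag{1.4}$$
Adding a multiple of $S$ to $\Sigma$ then lowers (1.3), so there is no minimizer to estimate. This happens whenever $f$ is harmonic, or linear in some direction.

Yang and Tschernig exploited the fact that the cross terms of a local quadratic expansion do not contribute to leading order. Under (1.4), their contribution at the next order can decide the bandwidth. Put $Q=\nabla^2p/p-2\nabla p\nabla p^T/p^2$, and let subscripts $i,j$ denote derivatives or components along $v_i,v_j$. The bias formula we need is
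$$\beta_H=\frac{\sigma_K^2}2\operatorname{Tr}(\Sigma\nabla^2f)+\frac{\sigma_K^4}2\operatorname{Tr}(\Sigma\,\nabla^2f\,\Sigma\, Q)+\frac{(\kappa-3)\sigma_K^4}{24}\sum_ih_i^4(f_{iiii}+6f_{ii}Q_{ii}),\tag{1.5}$$
and we replace (1.3) by
$$\mathrm{AMISE}_n(H)=\int_D\beta_H^2\,p+\frac{\|K\|_2^{2d}B(g)}{n|H|}.\tag{1.6}$$

Two difficulties arise. First, the usual remainder $o(\|H\|^4)$ is too crude, because the $h_i$ may have very different orders and the whole bias may be far below $\|H\|^4$. Second, ordinary pilot estimates are too inaccurate. For a single index model with a fixed cap on $\|H\|$, the short axis must be located to within an angle of order $n^{-1/5}$ in every dimension. The pilot rate $n^{-2/(d+6)}$ of Yang and Tschernig (1998) is slower than this for $d>4$. We overcome both difficulties by working with the finite-dimensional space
$$\mathcal H=\operatorname{span}\{\nabla^2f(x):x\in D\}.$$

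Section 2 defines the plug-in rule and states its optimality. Section 3 justifies (1.6) and determines the order of the optimal risk. Section 4 works out four models. The assumptions and all proofs are in the Appendix.

## 2. A PLUG-IN BANDWIDTH MATRIX

Write $\|\cdot\|_D$ for the norm of $L^2(D)$ and $\|\cdot\|_F$ for the Frobenius norm. For a smooth function $\phi$ define
$$\Gamma_\phi(H)^2=\int_D\Big[\{\operatorname{Tr}(\Sigma\nabla^2\phi)\}^2+\|\Sigma\,\nabla^2\phi\,\Sigma\|_F^2\Big],\qquad \Gamma=\Gamma_f .\tag{2.1}$$
The *effective dimension* $\rho$ of $f$ is defined by
$$\max\{\det\Sigma:\ \|H\|\le1,\ \Gamma(H)\le\varepsilon\}\asymp\varepsilon^{\rho},\qquad\varepsilon\to0.\tag{2.2}$$
Theorem 3.3 shows that it exists.

Assumptions (A1) and (A2) ask mainly that $p$ be positive and $C^2$, that $f$ be $C^4$, that $g$ be continuous, and that $E\epsilon^4<\infty$. Assumption (A3) says that $\mathcal H\neq\{0\}$ and that $\mathcal H$ also contains the Hessians on a neighborhood $\Omega$ of $\bar D$. It yields a representation
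$$\nabla^2f(x)=\sum_{k=1}^La_k(x)A_k,\qquad x\in\Omega,\tag{2.3}$$
in which the $A_k$ span $\mathcal H$ and the $a_k$ are $C^2$ functions, orthonormal in $L^2(D)$. Assumption (A4) says that $\|\beta_H\|_D\ge c\,\Gamma(H)$ for small $H$. For each $f$ it holds on an open dense set of designs (Theorem 3.2).

The rule has one tuning constant, a cap $\bar h$. All minimizations below are over $\|H\|\le\bar h$, and minimizers are chosen measurably. Fix a $C^\infty$ density $\psi$ supported in the unit ball, and let $\Psi$ denote convolution with $\psi_{\bar h}(x)=\bar h^{-d/2}\psi(x/\sqrt{\bar h})$. Set aside $n_0=\lfloor\bar hn\rfloor$ observations as a pilot sample.

**Step 1.** From the pilot sample take disjoint blocks of sizes $1,2,4,\dots,2^J$, with $J$ as large as possible. Put $\hat f_{-1}=0$. For $j=0,\dots,J$, let $H_j$ minimize
$$\Gamma_{\Psi\hat f_{j-1}}(H)^2+\frac1{2^j|H|},\tag{2.4}$$
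and let $\hat f_j$ be the local linear estimator computed from block $j$ with bandwidth $H_j$. Put $\tilde f=\Psi\hat f_J$.

**Step 2.** From the pilot sample compute $\hat m_k(x)=n_0^{-1}\sum_t\psi_{\bar h}(x-X_t)Y_t^k$ for $k=0,1,2$, and put
$$\hat p=\hat m_0,\qquad \hat B=\int_D\{\hat m_2/\hat p-(\hat m_1/\hat p)^2\}.$$
Let $\hat\beta_H$ be (1.5) with $(\tilde f,\hat p)$ in place of $(f,p)$. The plug-in bandwidth $\hat H$ minimizes
$$\hat A(H)=\int_D\hat\beta_H^2\,\hat p+\frac{\|K\|_2^{2d}\hat B}{n|H|}+\bar h\,\Gamma_{\tilde f}(H)^2 .\tag{2.5}$$
If $\hat p$ vanishes somewhere on $\bar D$, or if $\hat B=0$, take $\hat H=H_J$. The final estimator $\hat f$ is the local linear estimator with bandwidth $\hat H$, computed from the other $n-n_0$ observations.

To state uniformity, call a family of functions satisfying (A2) and (A3) *regular* if:

- their derivatives of orders 0 to 4 are uniformly bounded on $\Omega$;
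- $\|f\|_D$ and $\|\nabla^2f\|_D$ are bounded away from zero;
- (2.3) holds with a common $L$, and the derivatives of the $a_k$ of orders 0 to 2 are uniformly bounded and uniformly equicontinuous on $\Omega$.

A single function forms a regular family. So do the polynomials of bounded degree with bounded coefficients and $\|\nabla^2f\|_D\ge c$.

**Theorem 2.1** *Assume (A1) to (A3).*

*(1) There are constants $h_0,C>0$, depending on the model, such that for $1/\log n\le\bar h\le h_0$,*
$$E\int_D(\hat f-f)^2p\le C\,\bar h^{-d-1}\,n^{-4/(4+\rho)} .$$

*(2) Assume also (A4). If $n\to\infty$ and $\bar h\to0$ with $\bar h\ge1/\log n$, then*
$$\frac{E\int_D(\hat f-f)^2p}{\inf_{\|H\|\le\bar h}\mathrm{MISE}_n(H)}\longrightarrow1 .\tag{2.6}$$
*The convergence is uniform over any regular family for which (A4) holds with common constants. It remains valid if the rule and the infimum are both restricted to diagonal, or to scalar, bandwidths.*

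Regular families include ones within which $\rho$ jumps. Thus (2.6) also covers functions that satisfy (1.4) only approximately, at any distance depending on $n$.

The idea behind Step 1 is that heavy smoothing distorts the coefficients $a_k$ but keeps the Hessians inside $\mathcal H$. It therefore causes only a small *relative* error in $\Gamma$, however small $\Gamma$ is. It also damps the error inherited from the previous fit, so that the iteration contracts. The estimated bias terms in (2.4) and (2.5) are polynomials in the entries of $H$, so the minimizations require no refitting.

Iterating a plug-in rule with an inflated pilot bandwidth is due to Gasser, Kneip and Köhler (1991). Alternating between structure estimation and anisotropic smoothing is due to Hristache, Juditsky, Polzehl and Spokoiny (2001), who used gradients in index models. Averaged Hessians were used for dimension reduction by Li (1992).

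## 3. THE OPTIMAL RISK

The following expansion places no restriction on the axes or on the ratios $h_i/h_j$.

**Theorem 3.1** *Under (A1) to (A3), as $\|H\|\to0$ and $n|H|\to\infty$,*
$$\mathrm{MISE}_n(H)=\mathrm{AMISE}_n(H)+o\{\Gamma(H)^2+(n|H|)^{-1}\}.\tag{3.1}$$
*If (A4) also holds, then $\mathrm{MISE}_n(H)/\mathrm{AMISE}_n(H)\to1$. In that case there is an $h_0>0$ such that, for all $n$ and all $\|H\|\le h_0$,*
$$\mathrm{MISE}_n(H)\asymp\Gamma(H)^2+\min\{1,(n|H|)^{-1}\}.\tag{3.2}$$
*These statements are uniform over a regular family, given common constants in (A4) where it is used.*

Assumption (A4) excludes an accidental cancellation between $f$ and $p$. We give two sufficient conditions. Subscripts $\mu,\nu$ refer to the original coordinates.

**Theorem 3.2** *Assume (A1) to (A3).*

*(1) Let $\mathcal A$ be a finite-dimensional subspace of $C^2(\bar D)$, with basis $a_1,\dots,a_L$. Let $\mathcal E$ be the span of the $a_k$ and their second derivatives. Suppose that*
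$$\text{the functions }a_kQ_{\mu\nu}\ \ (k\le L,\ \mu\le\nu)\text{ are linearly independent on }D\text{ modulo }\mathcal E.\tag{3.3}$$
*Then (A4) holds, with common constants, for all $f$ whose second derivatives lie in $\mathcal A$. For each $\mathcal A$, the densities satisfying (3.3) are open and dense, in the $C^2(\Omega)$ norm, among those satisfying (A1).*

*(2) Let $f(x)=\varphi(M^Tx)+c^Tx$, where $M$ has full column rank. Suppose that no positive semidefinite $S\neq0$ makes $\operatorname{Tr}\{S\nabla^2\varphi(M^Tx)\}$ vanish on $D$. Then (A4) holds for every design.*

For a single $f$, take $\mathcal A$ in part (1) to be the span of its second derivatives. Part (2) includes the classical case, in which (1.4) fails, and all partially linear single index models.

We describe $\rho$ through three integers.

- Let $q$ be the least codimension of a subspace $U$ such that $u^TAu'=0$ for all $u,u'\in U$ and $A\in\mathcal H$. Thus $f$ is linear along $U$, and $q=d$ means that $f$ is linear in no direction.
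- Let $s$ be the largest rank of a positive semidefinite matrix $S$ with $\operatorname{Tr}(SA)=0$ for all $A\in\mathcal H$. Thus (1.4) means $s\ge1$.
- Let $r$ be the largest rank of a positive semidefinite matrix in $\mathcal H$.

Matrices of the last two kinds have orthogonal ranges, so $r+s\le d$. In semidefinite programming, equality is called *strict complementarity*.

**Theorem 3.3** *Under (A2) and (A3), the exponent $\rho$ in (2.2) exists, is rational, and depends only on $\mathcal H$. It has the following properties.*

*(1) $q/2\le\rho\le q$.*

*(2) $\rho\le d-s/2$, and $\rho<d$ if and only if (1.4) holds.*

*(3) If $q=d$, then $\rho=(d+\theta)/2$, where*
$$\max\{\det S:\ S\succeq0,\ \|S\|_F\le1,\ \max_k|\operatorname{Tr}(SA_k)|\le\tau\}\asymp\tau^\theta,\qquad\tau\to0.\tag{3.4}$$
*In this case $\rho=d-s/2$ when $r+s=d$, and $(d+r)/2<\rho<d-s/2$ when $r+s<d$.*

*Under (A1) to (A4), for every sufficiently small fixed $\bar h$,*
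$$\inf_{\|H\|\le\bar h}\mathrm{MISE}_n(H)\asymp n^{-4/(4+\rho)}.\tag{3.5}$$

Under these assumptions, a bandwidth matrix improves on the $d$-variate rate for exactly those functions for which the classical criterion has no minimizer.

**Corollary 3.1** *Assume (A1) to (A4) and $q=d$, and let $h_0$ be sufficiently small.*

*(1) For any fixed axes $V$, the least MISE over $h_1,\dots,h_d\le h_0$ is at least $c\,n^{-4/(4+d-s/2)}$, and some $V$ attains this order. Hence fixed axes can attain (3.5) if and only if $r+s=d$.*

*(2) If $s\ge1$ and $\bar h\le h_0$, every minimizer of (1.3) over $\|H\|\le\bar h$ has MISE at least $c\,\bar h^8$, for all $n$.*

*(3) The limit (2.6) holds with the infimum taken over all $\|H\|\le h_0$.*

## 4. EXAMPLES

We compute or bound $\rho$ for four regression functions.

- Model 1: $f(x)=x_1x_2$, with $d=2$.
- Model 2: $f(x)=\varphi_0(M^Tx)+x^T\varphi(M^Tx)$, where $M$ is $d\times l$ and $\varphi$ takes values in $\mathbb R^d$.
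- Model 3: $f(x)=x_1^4+x_2^2-x_1x_3+e^{x_3}\cos x_4$, with $d=4$.
- Model 4: $f=z^{l+5}+\sum_{j=0}^{l+2}z^jP_j$, in the $d=l+4\ge5$ variables $x_1,x_2,z,y_0,\dots,y_l$. Here $P_0=y_0^2$, $P_j=y_j^2-y_{j-1}x_1$ for $1\le j\le l$, $P_{l+1}=x_1^2-x_2^2$ and $P_{l+2}=x_1x_2$.

In Model 1 we have $q=1$ and $(\det\Sigma)^2=|\det(\Sigma\nabla^2f\,\Sigma)|\le C\Gamma^2$, so $\rho=1$. For a standard normal design, $Q=-I-xx^T$ and (3.3) holds. The optimal rate is then $n^{-4/5}$, whereas (1.3) selects $\Sigma=\bar h^2I$, which is inconsistent for fixed $\bar h$. For a uniform design and diagonal $H$, the bias $b_H$ defined in the Appendix is exactly zero, and the MISE is $O(1/n)$ at $H=\bar hI$. So (3.5) does need a condition on the design.

Model 2 is a varying coefficient model with unknown indices, and has $\rho\le q\le l$. Under (A1) to (A3), the plug-in rule with a small fixed cap has risk $O(n^{-4/(4+l)})$. It uses no knowledge of $M$, of $l$, or of the form of the model.

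In Model 3, $\mathcal H$ is spanned by the Hessians of $x_1^2$, $x_2^2-x_1x_3$, $x_3^2-x_4^2$ and $x_3x_4$. These forms have no common real zero other than the origin, so $q=4$. Also $s=2$ and $r=1$. The constraints in (3.4) give
$$S_{11}\le C\tau,\qquad S_{22}\le|S_{13}|+C\tau\le C\sqrt\tau,$$
so $\theta\ge3/2$ by Hadamard's inequality. Equality is attained by a constant multiple of the symmetric matrix with $S_{11}=\tau$, $S_{22}=S_{13}=\sqrt\tau/2$, $S_{33}=S_{44}=1$ and zeros elsewhere. Hence $\rho=11/4$. Under (A4) the optimal rate is $n^{-16/27}$, while the best fixed axes give $n^{-4/7}$.

Model 4 repeats this mechanism, following an example of Sturm (2000). The space $\mathcal H$ contains the Hessians of $z^2$ and of all $P_j$, as one sees by setting every variable except $z$ to zero in the polynomial $\nabla^2f$. It lies in the span of these Hessians and of matrices supported on row and column $z$. Hence $q=d$ and $s=2$. As before, $S_{zz}\le C\tau$ and $S_{y_jy_j}\le C\tau^{2^{-j}}$. These orders are attained by
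$$S_{zz}=S_{y_0y_0}=\tau,\qquad S_{x_1x_1}=S_{x_2x_2}=1,\qquad S_{y_jy_j}=S_{y_{j-1}x_1}=\frac{\sqrt{S_{y_{j-1}y_{j-1}}}}{2l},$$
with zeros elsewhere apart from symmetry. The associated correlation matrix has off-diagonal row sums at most $1/2$, so $\det S$ has the order of the product of its diagonal entries. Therefore $\theta=3-2^{-l}$ and
$$\rho=\frac{d+3-2^{4-d}}2 .$$
Under (A4), the best fixed axes have effective dimension $d-1$. For large $d$, turning the axes nearly halves it. By Theorem 3.3(1), no larger factor is possible when $q=d$.

## 5. CONCLUSION

The plug-in principle survives the failure of the Laplacian formula. The cross terms have to be restored through (1.5), and the pilot estimate has to be refined by iteration. Under (A1) to (A4), the resulting rule attains the optimal risk below a slowly shrinking cap, including its constant. The order of the optimal risk is governed by the linear relations among the second derivatives of $f$.

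The results concern interior error, product kernels and capped bandwidths. At the exceptional designs where (A4) fails, the rule keeps the bound of Theorem 2.1(1), but the best bandwidth may do better. Uniformity is proved over regular families, not over whole smoothness balls. We have not studied finite-sample performance, or the cost of the minimizations as $d$ grows.

## APPENDIX

Let $\Omega$ be a bounded open set containing $\bar D$. We use the following assumptions.

**(A1)** $K$ is a bounded symmetric probability density supported in $[-1,1]$, and $E\epsilon^4<\infty$. The density $p$ is positive and $C^2$ on a neighborhood of $\bar\Omega$, and $0<\lambda_0<\sigma_K^2\min_{\bar\Omega}p$.

**(A2)** On a neighborhood of $\bar\Omega$, $f$ is $C^4$ and $g$ is continuous. Also $B(g)>0$.

**(A3)** $\mathcal H\ne\{0\}$, and $\nabla^2f(x)\in\mathcal H$ for all $x\in\Omega$.

**(A4)** There is a $c>0$ such that $\|\beta_H\|_D\ge c\,\Gamma(H)$ whenever $\|H\|$ is sufficiently small.

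The second part of (A3) is automatic for analytic $f$ and connected $\Omega$. For general $f$ it holds, with a smaller $\Omega$, once $D$ is replaced by its $\eta$-neighborhood, for all but finitely many small $\eta$. Indeed, the dimension of the span is monotone in $\eta$.

To obtain (2.3), expand $\nabla^2f$ in a basis of $\mathcal H$. The coefficients are linear combinations of second derivatives of $f$. They are linearly independent on $D$, so a change of basis makes them orthonormal.

Fix a compact neighborhood $D'$ of $\bar D$ inside $\Omega$. We take $\|H\|$ so small that $x+H[-1,1]^d\subset\Omega$ for all $x\in D'$. In the two lemmas and in the proofs of Theorems 3.1 and 2.1, all bounds are uniform in $x$, in the axes, and over a regular family.

Put $\alpha_{ij}^2=\sum_k(v_i^TA_kv_j)^2$. By orthonormality, $\Gamma^2=T^2+W^2$, where
$$T^2=\sum_k\{\operatorname{Tr}(\Sigma A_k)\}^2,\qquad W^2=\sum_k\|\Sigma A_k\Sigma\|_F^2=\sum_{i,j}h_i^4h_j^4\alpha_{ij}^2 .\tag{5.1}$$
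For all $i,j$, including $i=j$,
$$f_{ij}=\sum_ka_k\,v_i^TA_kv_j,\qquad f_{iijj}=\sum_k(a_k)_{ij}\,v_i^TA_kv_j .\tag{5.2}$$
Hence the first term of (1.5) is $O(T)$ and the other terms are $O(W)$. These bounds are proportional to $\max_k\|a_k\|_{C^2}$.

For $x\in D'$, put $\phi(u)=f(x+Hu)$, $\pi(u)=p(x+Hu)/p(x)$ and $z(u)=(1,u^T)^T$. Let $\mathsf E$ denote integration against $\prod_iK(u_i)\,du$, and let $\mathsf E_i$ denote integration in $u_i$ alone. Define
$$G=\mathsf E(\pi zz^T),\qquad \ell(u)=e_0^TG^{-1}z(u)=\ell_0+\sum_i\ell_iu_i,\qquad \omega=\ell\pi .$$
Then $\mathsf E(\omega z)=e_0$. The bias of the population least squares fit is $b_H(x)=\mathsf E(\omega\phi)-\phi(0)$.

**Lemma 5.1** *Under (A1) to (A3), $b_H(x)=\beta_H(x)+o\{\Gamma(H)\}$ as $\|H\|\to0$. In particular $|b_H|\le C\Gamma(H)$ for small $\|H\|$.*

**Proof.** By (5.2) and uniform continuity, uniformly on $[-1,1]^d$,
$$\partial_i\partial_j\phi(u)=h_ih_j\{f_{ij}(x)+o(\alpha_{ij})\},\qquad \partial_i^2\partial_j^2\phi(u)=h_i^2h_j^2\{f_{iijj}(x)+o(\alpha_{ij})\}.\tag{5.3}$$
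We treat separately the two parts of $b_H=\{\mathsf E\phi-\phi(0)\}+\mathsf E\{(\omega-1)\phi\}$.

*The first part.* Let $Z_i$ be the operator that sets $u_i=0$, and put $M_i=\mathsf E_i-Z_i$. Then
$$\mathsf E\phi-\phi(0)=\sum_{\emptyset\neq I\subset\{1,\dots,d\}}\ \prod_{i\in I}M_i\prod_{i\notin I}Z_i\,\phi .$$
By Taylor's formula, symmetry and (5.3), the term $I=\{i\}$ equals
$$\tfrac12\sigma_K^2h_i^2f_{ii}+\tfrac1{24}\kappa\sigma_K^4h_i^4f_{iiii}+o(W).$$
Taylor's formula with integral remainder also shows that $M_iF$ is $\sigma_K^2/2$ times an average of $\partial_i^2F$ over $u_i$, under a fixed probability measure. So for $i\ne j$,
$$M_iM_j\phi=\tfrac14\sigma_K^4h_i^2h_j^2f_{iijj}(x)+o(W),$$
uniformly in the remaining variables. A third factor $M_l$ annihilates the constant, so the terms with $|I|\ge3$ are $o(W)$. Summing gives
$$\mathsf E\phi-\phi(0)=\frac{\sigma_K^2}2\operatorname{Tr}(\Sigma\nabla^2f)+\frac{(\kappa-3)\sigma_K^4}{24}\sum_ih_i^4f_{iiii}+\frac{\sigma_K^4}8\sum_{i,j}h_i^2h_j^2f_{iijj}+o(W).\tag{5.4}$$
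The double sum equals $\sum_k\operatorname{Tr}(\Sigma\nabla^2a_k)\operatorname{Tr}(\Sigma A_k)$, which is $o(T)$.

*The weight $\omega$.* Since $G\to\operatorname{diag}(1,\sigma_K^2I)$, we have $\ell\to1$ uniformly. The equation $\mathsf E(\omega u_i)=0$ reads
$$\ell_i\,\mathsf E(\pi u_i^2)=-\mathsf E\{(\ell-\ell_iu_i)\,u_i\,\pi\}.$$
The factor $\ell-\ell_iu_i$ does not depend on $u_i$. On the right we may therefore replace $\pi$ by $\pi-Z_i\pi=h_iu_i\{p_i/p+o(1)\}$. This gives $\ell_i=-h_i\{p_i/p+o(1)\}$, and so
$$\partial_i\partial_j\omega=\ell\,\partial_i\partial_j\pi+\ell_i\partial_j\pi+\ell_j\partial_i\pi=h_ih_j\{Q_{ij}(x)+o(1)\}.\tag{5.5}$$

*The second part.* Let $F^\perp$ be the residual of $F$ after projection on the affine functions under $\mathsf E$, and put $[F,F']=\mathsf E(F^\perp F'^\perp)$. We claim that for $C^2$ functions on the cube,
$$|[F,F']|\le C\sum_{i,j}\|\partial_i\partial_jF\|_\infty\|\partial_i\partial_jF'\|_\infty .\tag{5.6}$$
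Use the orthogonal Hoeffding decomposition $F=\sum_IF_I$, where $F_I=\prod_{i\in I}(1-\mathsf E_i)\prod_{i\notin I}\mathsf E_i\,F$. It gives
$$[F,F']=\sum_i[F_{\{i\}},F'_{\{i\}}]+\sum_{|I|\ge2}\mathsf E(F_IF'_I).$$
The function $F_{\{i\}}$ is within $\|\partial_i^2F\|_\infty$ of an affine function. If $I$ contains distinct $i$ and $j$, then $|F_I|\le C\|\partial_i\partial_jF\|_\infty$, because $(1-\mathsf E_i)(1-\mathsf E_j)F$ is an average of mixed second differences. Using the same pair $i,j$ for $F'_I$ proves (5.6).

Now $\omega^\perp=\omega-1$, so $\mathsf E\{(\omega-1)\phi\}=[\omega,\phi]$. Replace $\omega$ by $\frac12\sum_{i,j} h_ih_jQ_{ij}u_iu_j$ and $\phi$ by $\frac12\sum_{i,j} h_ih_jf_{ij}u_iu_j$. By (5.3), (5.5) and (5.6), the error is $o(\sum_{i,j} h_i^2h_j^2\alpha_{ij})=o(W)$. Therefore
$$\mathsf E\{(\omega-1)\phi\}=\sigma_K^4\sum_{i<j}h_i^2h_j^2f_{ij}Q_{ij}+\frac{(\kappa-1)\sigma_K^4}4\sum_ih_i^4f_{ii}Q_{ii}+o(W).\tag{5.7}$$
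The two sums together are exactly the part of (1.5) that involves $Q$. Adding (5.4) proves the lemma. Q.E.D.

**Lemma 5.2** *Assume (A1) to (A3) and put $N=n|H|$. For small $\|H\|$ and all $n$,*
$$E\{\hat f_H(x)-f(x)\}^2\le C\min\{1,\ b_H(x)^2+N^{-1}\}.\tag{5.8}$$
*As $\|H\|\to0$ and $N\to\infty$,*
$$E\{\hat f_H(x)-f(x)\}^2=b_H(x)^2+\frac{\|K\|_2^{2d}g^2(x)}{Np(x)}+o\{b_H(x)^2+N^{-1}\}.\tag{5.9}$$

**Proof.** Let $\mathcal G$ be the event $\hat G\succeq\lambda_0I$. We have $E\hat G=p(x)G\succeq\sigma_K^2(\min_{\bar\Omega}p)I$. Bernstein's inequality, applied to each entry, gives $P(\mathcal G^c)\le Ce^{-cN}$. On $\mathcal G^c$ the error is $-f(x)$, which is bounded.

Let $\chi=\phi-z^TG^{-1}\mathsf E(\pi z\phi)$ be the population residual. Then $\mathsf E(\pi z\chi)=0$ and $|\chi|\le C\|H\|^2$ on the cube. On $\mathcal G$ we have $\hat f_H(x)-f(x)=b_H+\zeta+\xi$, where
$$\zeta=e_0^T\hat G^{-1}\frac1N\sum_tK_tz_t\chi(u_t),\qquad \xi=e_0^T\hat G^{-1}\frac1N\sum_tK_tz_tg(X_t)\epsilon_t .$$
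The summands in $\zeta$ are independent and centered, so $E(\zeta^21_{\mathcal G})\le C\|H\|^4/N$.

Given the design, $\xi$ is centered, and $N$ times its variance is
$$e_0^T\hat G^{-1}\hat G_2\hat G^{-1}e_0,\qquad\text{where }\ \hat G_2=\frac1N\sum_tK_t^2g^2(X_t)z_tz_t^T\preceq C\hat G .$$
This quantity is bounded on $\mathcal G$. The entries of $\hat G$ and $\hat G_2$ have variance $O(1/N)$, so it tends in probability to $\|K\|_2^{2d}g^2(x)/p(x)$. These facts give (5.9), and also the bound $C(b_H^2+N^{-1})$ for all $N$.

It remains to bound the risk by a constant when $N\le1$. The event $\mathcal G$ requires a nonempty window, so $P(\mathcal G)\le CN$ and $E(\xi^21_{\mathcal G})\le C$. On $\mathcal G$, the Cauchy–Schwarz inequality gives $\zeta^2\le\lambda_0^{-1}N^{-1}\sum_tK_t\chi(u_t)^2$, which has bounded mean. Q.E.D.

**Proof of Theorem 3.1.** Integrating (5.9) and applying Lemma 5.1 gives (3.1). Under (A4) we have $\mathrm{AMISE}_n\asymp\Gamma^2+N^{-1}$, so the ratio tends to one.

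The upper bound in (3.2) follows from (5.8). The lower bound follows from (3.1) when $N$ exceeds a large constant $N_0$. When $N\le N_0$, the window at $x$ is empty with probability at least $(1-C|H|)^n\ge c$. Hence $\mathrm{MISE}_n\ge c\|f\|_D^2$, which is bounded away from zero. Q.E.D.

**Proof of Theorem 3.2.** (1) We may take the $a_k$ orthonormal in $L^2(D)$, so that (2.3), (5.1) and (5.2) hold on $D$. The terms of $\beta_H$ not involving $Q$ lie in $\mathcal E$. By (5.7), the other terms equal $\sum_ka_k\operatorname{Tr}(C_kQ)$, where $C_k$ is the symmetric matrix with
$$v_i^TC_kv_j=c_{ij}h_i^2h_j^2\,v_i^TA_kv_j,\qquad c_{ij}=\frac{\sigma_K^4}2\ \ (i\ne j),\qquad c_{ii}=\frac{(\kappa-1)\sigma_K^4}4 .$$
Since $\kappa>1$, we have $\sum_k\|C_k\|_F^2\ge cW^2$. Condition (3.3) and the equivalence of norms in finite dimension give $\|\beta_H\|_D\ge cW$. Also
$$\|\beta_H\|_D\ge\tfrac12\sigma_K^2T-CW .\tag{5.10}$$
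These two inequalities imply (A4).

For genericity, put $w=1/p$, so that $Q=-\nabla^2w/w$. Let $\Phi(w)$ be the list of the functions $a_kw_{\mu\nu}$ together with the functions $we$, where $e$ runs through a basis of $\mathcal E$. Condition (3.3) says that the Gram determinant of $\Phi(w)$ in $L^2(D)$ is nonzero. This is an open condition.

Choose pairwise disjoint finite subsets $D_0$ and $D_{\mu\nu}$, $\mu\le\nu$, of $D$ such that an element of $\mathcal E$ is determined by its values on any one of them. Disjointness can be arranged because this property survives small displacements of the points. Choose $w_1\in C_c^\infty(D)$ equal to 1 at all these points, with zero Hessian on $D_0$, and with exactly the entries $(\mu,\nu)$ and $(\nu,\mu)$ of its Hessian nonzero on $D_{\mu\nu}$. Evaluating a linear relation first on $D_0$ and then on each $D_{\mu\nu}$ shows that $\Phi(w_1)$ is independent.

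Since $\Phi$ is linear, the Gram determinant of $\Phi(w+\eta w_1)$ is a polynomial in $\eta$ with nonzero leading coefficient. It is therefore nonzero for all small $\eta\ne0$. Normalizing $p/(1+\eta pw_1)$ to a density does not change its $Q$. This proves density.

(2) By compactness, $T\ge c\|M^T\Sigma M\|_F$. Each $A_k$ has the form $MA_k'M^T$, so
$$W\le C\|\Sigma M\|_F^2\le C\|H\|^2\operatorname{Tr}(M^T\Sigma M)=o(T).$$
Now (5.10) gives (A4). Q.E.D.

**Proof of Theorem 3.3.** By the Tarski–Seidenberg theorem, the maximum in (2.2) is a positive semialgebraic function of $\varepsilon$. Every such function is asymptotic at $0+$ to $c\varepsilon^\rho$, with $c>0$ and $\rho$ rational (Puiseux's theorem; see van den Dries and Miller, 1996). Another spanning set of $\mathcal H$ changes (5.1) only by bounded factors, so $\rho$ depends only on $\mathcal H$.

(1) Let $P$ be the orthogonal projection on a subspace $U$ of codimension $q$ as in the definition of $q$. Then $\Sigma=P+\varepsilon(I-P)$ has $\Gamma\le C\varepsilon$ and determinant $\varepsilon^q$. So $\rho\le q$.

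Conversely, order the bandwidths as $h_1\ge\dots\ge h_d$ and put $l=d-q+1$. For every choice of axes, $\max_{i,j\le l}\alpha_{ij}>0$. By compactness this maximum is bounded below, so
$$W\ge c\,h_l^4 .\tag{5.11}$$
Thus $\Gamma\le\varepsilon$ forces $q$ eigenvalues of $\Sigma$ to be $O(\sqrt\varepsilon)$, and $\rho\ge q/2$.

(2) Let $S^*\succeq0$ have rank $s$ and be orthogonal to $\mathcal H$. The matrix
$$\Sigma=\sqrt\varepsilon\,S^*+\varepsilon I\tag{5.12}$$
has $\Gamma\le C\varepsilon$ and determinant of order $\varepsilon^{d-s/2}$. So $\rho\le d-s/2$. If $s=0$, compactness gives $T\ge c\|\Sigma\|_F$, and hence $\rho=d$.

(3) When $q=d$, (5.11) gives $W\asymp\|\Sigma\|_F^2$. Substitute $\tau=\sqrt\varepsilon$ and $\Sigma=\tau S$. For small $\tau$, the positive definite matrices feasible in (2.2) and in (3.4) then form sets that are contained in constant multiples of each other. This proves (3.4), with $2\rho=d+\theta$.

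The rest of the argument follows the analysis of central paths in semidefinite programming (Goldfarb and Scheinberg, 1998). Let $S_\tau$ maximize $\det S$ over the positive definite matrices with
$$\|S\|_F^2+\tau^{-2}\sum_k\{\operatorname{Tr}(SA_k)\}^2\le1 .$$
Then $\det S_\tau\asymp\tau^\theta$. The constraint is active, and the Lagrange condition is
$$S_\tau^{-1}=d\Big\{S_\tau+\tau^{-2}\sum_k\operatorname{Tr}(S_\tau A_k)A_k\Big\}.\tag{5.13}$$
The multiplier $d$ is found by multiplying by $S_\tau$ and taking traces. Let $\lambda_1\le\dots\le\lambda_d\le1$ be the eigenvalues of $S_\tau$. We use four facts, omitting any statement whose index is out of range.

- By (5.13), $\tau S_\tau^{-1}$ is bounded and its limit points are positive semidefinite elements of $\mathcal H$. Hence $\lambda_1\ge c\tau$ and $\lambda_{r+1}/\tau\to\infty$.
- If $A^*\in\mathcal H$ is positive semidefinite of rank $r$, then $\operatorname{Tr}(S_\tau A^*)\le C\tau$. By the min-max principle, $\lambda_r\le C\tau$.
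- Limit points of $S_\tau$ are positive semidefinite and orthogonal to $\mathcal H$. Hence $\lambda_{d-s}\to0$.
- By (5.13), $\operatorname{Tr}(S_\tau^{-1}S^*)=d\operatorname{Tr}(S_\tau S^*)\le C$. Hence $\lambda_{d-s+1}\ge c$.

So $r$ eigenvalues have order $\tau$, and $s$ have order one. The other $d-r-s$ tend to zero more slowly than $\tau$. It follows that $\theta=r$ if $r+s=d$, and that $r<\theta<d-s$ otherwise. This proves (3).

Finally, define
$$R(n,\bar h)=\min_{\|H\|\le\bar h}\{\Gamma(H)^2+(n|H|)^{-1}\}.$$
Since $|H|=(\det\Sigma)^{1/2}$, (2.2) shows that $R(n,1)$ has the order of $\min_\varepsilon(\varepsilon^2+n^{-1}\varepsilon^{-\rho/2})$. For $\bar h\le1$, replacing $H$ by $\bar hH$ does not increase $\Gamma$. Hence
$$c\,n^{-4/(4+\rho)}\le R(n,\bar h)\le C\,\bar h^{-d}\,n^{-4/(4+\rho)}.\tag{5.14}$$
Together with (3.2), this gives (3.5). Q.E.D.

**Proof of Theorem 2.1.** Write $R(n)=R(n,\bar h)$. For diagonal or scalar bandwidths, restrict this minimum accordingly; the proof of (2) is then unchanged. Take $\bar h$ so small that the $\sqrt{\bar h}$-neighborhood of $D$ lies in $D'$. All $o(1)$ terms below are nonrandom.

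We have $W\ge c(\min_i h_i)^4$ and $|H|\le\min_i h_i$. Consequently
$$R(n)\ge c\,n^{-8/9},\qquad\text{and also}\qquad R(m)\le(n/m)R(n)\quad\text{for }0<m\le n.\tag{5.15}$$

*The effect of $\Psi$.* On $D$ we have $\nabla^2(\Psi f-f)=\sum_k(\Psi a_k-a_k)A_k$, and $\Psi a_k\to a_k$ in $C^2(D)$ as $\bar h\to0$. Write $\beta_H[\phi,Q']$ for (1.5) with $(\phi,Q')$ in place of $(f,Q)$, where $Q'$ is bounded. By (5.1) and (5.2), uniformly over $\|H\|\le\bar h$,
$$\Gamma_{\Psi f-f}(H)+\|\beta_H[\Psi f-f,Q']\|_D=o(1)\,\Gamma(H).\tag{5.16}$$
For $\phi\in L^2(D')$, Young's inequality bounds the $L^2(D)$ norm of a derivative of $\Psi\phi$ of order $l$ by $C\bar h^{-l/2}\|\phi\|_{D'}$. In (1.5) and (2.1), second derivatives carry factors $O(\bar h^2)$ and fourth derivatives carry factors $O(\bar h^4)$. Hence
$$\Gamma_{\Psi\phi}(H)+\|\beta_H[\Psi\phi,Q']\|_D\le C\bar h\,\|\phi\|_{D'} .\tag{5.17}$$

*Step 1 contracts.* Put $\delta_j=\|\hat f_j-f\|_{D'}$. Since $\Gamma_\phi$ is a seminorm in $\phi$, (5.16) and (5.17) give, for small $\bar h$,
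$$|\Gamma_{\Psi\hat f_j}(H)-\Gamma(H)|\le\tfrac12\Gamma(H)+C\bar h\,\delta_j .\tag{5.18}$$
Compare $H_j$, in the criterion (2.4), with the minimizer defining $R(2^j)$. This yields
$$\Gamma(H_j)^2+(2^j|H_j|)^{-1}\le CR(2^j)+C\bar h^2\delta_{j-1}^2 .$$
Block $j$ is independent of $H_j$. So (5.8) and Lemma 5.1 give
$$E\delta_j^2\le C_1R(2^j)+C_1\bar h^2E\delta_{j-1}^2 .$$
Put $\gamma_j=E\delta_j^2/R(2^j)$. By (5.15), $\gamma_j\le C_1+2C_1\bar h^2\gamma_{j-1}$. Also $\gamma_{-1}\le\|f\|_{D'}^2$, because $R(1/2)\geq 1$. When $4C_1\bar h^2\le1$, all $\gamma_j$ are therefore bounded by one constant. Since $2^J\ge n_0/4$, the error $\delta=\delta_J$ satisfies
$$E\delta^2\le CR(2^J)\le C\,\bar h^{-1}R(n).\tag{5.19}$$

*The other pilot estimates.* Let $\Delta_k(y)$ be the centered pilot sample mean of $Y^k1\{X\in D'\}e^{-\mathrm iy^TX}$. Then $E|\Delta_k(y)|^2\le C/n_0$ for $k\le2$. With $\hat\psi$ the Fourier transform of $\psi$, Fourier inversion gives
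$$\|\hat m_k-E\hat m_k\|_{C^2(D)}\le C\int(1+|y|^2)\,|\hat\psi(\sqrt{\bar h}\,y)|\,|\Delta_k(y)|\,dy .$$
By Minkowski's inequality, the left side has second moment at most $C\bar h^{-d-2}/n_0$. Let $\mathcal P$ be the event that it is at most $\sqrt{\bar h}$ for $k=0,1,2$. Since $\bar h\ge1/\log n$, (5.15) gives
$$P(\mathcal P^c)\le C\bar h^{-d-4}/n=o\{R(n)\},\qquad n\to\infty .\tag{5.20}$$
The means of the $\hat m_k$ are $\Psi p$, $\Psi(fp)$ and $\Psi\{(f^2+g^2)p\}$. So on $\mathcal P$, as $\bar h\to0$, we have $\hat p=p+o(1)$ in $C^2(D)$ and $\hat B=B(g)+o(1)$. The matrix $\hat Q$ formed from $\hat p$ is then $Q+o(1)$ uniformly on $D$.

Replacing $Q$ by $\hat Q$ changes $\beta_H$ by $o(W)$. With (5.16) and (5.17), this shows that on $\mathcal P$,
$$\|\hat\beta_H-\beta_H\|_D\le o(1)\,\Gamma(H)+C\bar h\,\delta\qquad\text{for all }\|H\|\le\bar h.\tag{5.21}$$
Given the pilot sample, the risk of $\hat f$ is $\mathrm{MISE}_{n-n_0}(\hat H)$. It is bounded by (5.8), so the event $\mathcal P^c$ contributes $o\{R(n)\}$ to the risk.

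*Proof of (1).* Put $\Lambda(H)=\Gamma(H)^2+(n|H|)^{-1}$. On $\mathcal P$, for small $\bar h$, (5.18) and (5.21) give
$$c\,\bar h\Lambda(H)-C\bar h^3\delta^2\le\hat A(H)\le C\Lambda(H)+C\bar h^2\delta^2 .$$
The lower bound uses only the last two terms of (2.5). Since $\hat H$ minimizes $\hat A$, it follows that $\Lambda(\hat H)\le C\bar h^{-1}R(n)+C\bar h\delta^2$ on $\mathcal P$. By (5.8), (5.19) and (5.20), the risk is at most $C\bar h^{-1}R(n)$. Now apply (5.14).

*Proof of (2).* Let $\mathcal R_n=\min_{\|H\|\le\bar h}\mathrm{AMISE}_n(H)$. Under (A4) we have $\mathrm{AMISE}_n\asymp\Lambda$, so $\mathcal R_n\asymp R(n)$. Taking $H=n^{-1/(d+4)}I$ shows that $\mathcal R_n\to0$.

Use (5.18), (5.21) and the inequality $\bar h\delta\Gamma\le\bar h^{1/2}\Gamma^2+\bar h^{3/2}\delta^2$. On $\mathcal P$ they give, for all $\|H\|\le\bar h$,
$$|\hat A(H)-\mathrm{AMISE}_n(H)|\le o(1)\,\mathrm{AMISE}_n(H)+C\bar h^{3/2}\delta^2 .$$
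Therefore $0\le\mathrm{AMISE}_n(\hat H)-\mathcal R_n\le o(\mathcal R_n)+C\bar h^{3/2}\delta^2$ on $\mathcal P$. By (5.19),
$$E\big[\{\mathrm{AMISE}_n(\hat H)-\mathcal R_n\}1_{\mathcal P}\big]\le o(\mathcal R_n)+C\bar h^{1/2}R(n)=o(\mathcal R_n).\tag{5.22}$$

Note that $\mathrm{AMISE}_{n-n_0}/\mathrm{AMISE}_n\to1$ uniformly in $H$. If $\mathrm{AMISE}_n(\hat H)\le2\mathcal R_n$, then $n|\hat H|\ge c/\mathcal R_n\to\infty$, and Theorem 3.1 gives
$$\mathrm{MISE}_{n-n_0}(\hat H)=\{1+o(1)\}\mathrm{AMISE}_n(\hat H).$$
Otherwise, by (5.8),
$$\mathrm{MISE}_{n-n_0}(\hat H)\le C\,\mathrm{AMISE}_n(\hat H)\le2C\{\mathrm{AMISE}_n(\hat H)-\mathcal R_n\}.$$
By (5.20) and (5.22), the risk of $\hat f$ is thus at most $\{1+o(1)\}\mathcal R_n$.

By (3.2), bandwidths whose MISE tends to zero have $n|H|\to\infty$, and so do the minimizers of the AMISE. Theorem 3.1 therefore shows that the infima of $\mathrm{MISE}_n$ and of $\mathrm{MISE}_{n-n_0}$ over $\|H\|\le\bar h$ are both $\{1+o(1)\}\mathcal R_n$. The second infimum is a lower bound for the risk of $\hat f$. This proves (2.6). Q.E.D.

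**Proof of Corollary 3.1.** (1) Fix $V$ and consider the cone
$$\mathcal C=\Big\{y\in[0,\infty)^d:\ \sum_iy_i\,v_i^TA_kv_i=0\ \text{ for all }k\Big\}.$$
It is closed under addition, and each of its elements has at most $s$ nonzero coordinates. So some $d-s$ coordinates vanish throughout $\mathcal C$.

Hoffman's (1952) bound states that the distance to a nonempty polyhedron is at most a constant times the violation of its defining linear constraints. Hence $(h_1^2,\dots,h_d^2)$ is within $CT$ of $\mathcal C$, and $d-s$ of the $h_i^2$ are at most $C\Gamma$. By (5.11), the others are at most $C\Gamma^{1/2}$. Thus $\det\Sigma\le C\Gamma^{d-s/2}$, and (3.2) gives the lower bound. The matrices (5.12) have fixed axes and attain it. The last assertion follows from Theorem 3.3(3).

(2) If $\|H\|<\bar h$, adding a small multiple of $S^*$ to $\Sigma$ lowers (1.3). So every minimizer has $\|H\|=\bar h$. Now (5.11) and (3.2) give the claim.

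(3) By (3.2), (3.5) and (5.11), any $H$ with $\|H\|\le h_0$ whose MISE is at most twice the infimum satisfies $\|H\|^8\le Cn^{-4/(4+\rho)}$. For large $n$ this implies $\|H\|\le1/\log n\le\bar h$. So the two infima coincide. Q.E.D.

## REFERENCES

Chacón, J. E. and Duong, T. (2010). Multivariate plug-in bandwidth selection with unconstrained pilot bandwidth matrices. *Test* 19, 375–398.

Conn, D. and Li, G. (2017). An oracle property of the Nadaraya–Watson kernel estimator for high dimensional nonparametric regression. arXiv:1711.09200.

van den Dries, L. and Miller, C. (1996). Geometric categories and o-minimal structures. *Duke Math. J.* 84, 497–540.

Duong, T. and Hazelton, M. L. (2005). Convergence rates for unconstrained bandwidth matrix selectors in multivariate kernel density estimation. *J. Multivariate Anal.* 93, 417–433.

Gasser, T., Kneip, A. and Köhler, W. (1991). A flexible and fast method for automatic smoothing. *J. Amer. Statist. Assoc.* 86, 643–652.

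Goldfarb, D. and Scheinberg, K. (1998). Interior point trajectories in semidefinite programming. *SIAM J. Optim.* 8, 871–886.

Hall, P., Li, Q. and Racine, J. S. (2007). Nonparametric estimation of regression functions in the presence of irrelevant regressors. *Rev. Econ. Statist.* 89, 784–789.

Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49, 263–265.

Hristache, M., Juditsky, A., Polzehl, J. and Spokoiny, V. (2001). Structure adaptive approach for dimension reduction. *Ann. Statist.* 29, 1537–1566.

Lafferty, J. and Wasserman, L. (2008). Rodeo: sparse, greedy nonparametric regression. *Ann. Statist.* 36, 28–63.

Li, K.-C. (1992). On principal Hessian directions for data visualization and dimension reduction: another application of Stein's lemma. *J. Amer. Statist. Assoc.* 87, 1025–1039.

Ruppert, D., Sheather, S. J. and Wand, M. P. (1995). An effective bandwidth selector for local least squares regression. *J. Amer. Statist. Assoc.* 90, 1257–1270.

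Ruppert, D. and Wand, M. P. (1994). Multivariate locally weighted least squares regression. *Ann. Statist.* 22, 1346–1370.

Seifert, B. and Gasser, T. (1996). Finite-sample variance of local polynomials: analysis and solutions. *J. Amer. Statist. Assoc.* 91, 267–275.

Sturm, J. F. (2000). Error bounds for linear matrix inequalities. *SIAM J. Optim.* 10, 1228–1248.

Terrell, G. R. and Scott, D. W. (1992). Variable kernel density estimation. *Ann. Statist.* 20, 1236–1265.

Yang, L. and Tschernig, R. (1998). Multivariate plug-in bandwidth for local linear regression. Manuscript, March 9, 1998.

Yang, L. and Tschernig, R. (1999). Multivariate bandwidth selection for local linear regression. *J. Roy. Statist. Soc. B* 61, 793–815.
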